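# A BROYDEN-LIKE METHOD OF POLYNOMIAL COMPLEXITY FOR SELF-CONCORDANT MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a rank-one secant method can replace Newton's method in the polynomial theory of monotone variational inequalities. The feasible set is compact and has a self-concordant barrier, and the barrier equations are assumed to be self-concordant. The method computes no Jacobian and factorizes no matrix. In exact arithmetic, its cost is polynomial in the dimension $n$, the self-concordance parameters, and a logarithm $L$ of the accuracy and the data. On polytopes given by $O(n)$ inequalities it needs $O(nL+\sqrt n\,L^2)$ function values, provided the map is affine or, when the variables are nonnegative, scaled Lipschitz with a fixed constant. For $L$ of order $\log n$, this is optimal among deterministic methods up to a logarithmic factor.

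*Key words*: Variational inequality, quasi-Newton method, central path, global convergence, polynomial complexity

## 1. Introduction

Let $X\subset R^n$ be a compact convex set with nonempty interior, and let $f$ be a monotone map. The problem $\mathrm{VI}(X,f)$ asks for $x\in X$ with $(z-x)^Tf(x)\ge0$ for all $z\in X$. We call $x\in X$ an *$\varepsilon$-solution* if

$$\max_{z\in X}\ (x-z)^Tf(x)\le\varepsilon. \tag{1.1}$$

Quasi-Newton methods for this problem go back to Josephy [10], whose theory is local. Yang and Li [22] combined Broyden's update [2] with a derivative-free line search and obtained global and superlinear convergence. They assume solvable subproblems, a bounded level set and a regular accumulation point, and they give no bound on the number of iterations. For monotone equations, Jiang and Mokhtari [9] have since proved explicit global bounds, which grow like a power of the condition number or of $1/\varepsilon$. Rodomanov and Nesterov [19] obtained a logarithmic dependence on the condition number, locally and for minimization.

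Much more is known for Newton's method. If $X$ has a $\nu$-self-concordant barrier and $f$ is compatible with it, path following needs $O(\sqrt\nu L)$ Newton steps, where $L$ is logarithmic in $1/\varepsilon$ and the data [17, Chapter 7]. For complementarity problems, a standard hypothesis is the scaled Lipschitz condition [1, 18]. Each Newton step requires a Jacobian, which costs $n$ values of $f$ by differences, and a factorization. We ask whether a secant method can have a global guarantee of this kind, and whether it can be provably cheaper.

Secant updates have been used in interior point methods for linear programming [5, 7]. The polynomial bounds of [7] are for a method that alternates them with Newton steps. The closest earlier result is due to Vladu [21]. Building on Dunagan and Harvey [6], he solves well-conditioned *linear minimization* problems with $\tilde O(\sqrt{n\nu}\log(1/\varepsilon))$ gradients of a strongly self-concordant barrier. His method maintains a symmetric preconditioner for the Newton systems and charges its corrections to a determinantal potential, which changes slowly along the path. We borrow this accounting. His argument relies on symmetry, and a general monotone problem cannot be symmetrized in the usual way, because values of $f$ do not give products with $f'(x)^T$.

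We answer both questions for monotone maps with nonsymmetric Jacobians.

First, under a self-concordance condition (Assumption A), a rank-one secant method with a backtracking line search finds an $\varepsilon$-solution in polynomially many operations (Theorem 3.1). It starts from any interior point with the identity matrix and never resets the matrix. It needs no strong monotonicity, regularity, uniqueness or strict complementarity. The assumption holds, for example, for every affine monotone $f$ with linear, convex quadratic or semidefinite constraints.

Second, on polytopes the method is cheaper than Newton's method for the whole scaled Lipschitz class (Theorem 4.1). Take $O(n)$ constraints, a fixed scaled Lipschitz constant and $L\le\sqrt n$. Then the method needs $O(nL)$ function values and $O(n^3L)$ further operations. The bounds for Newton's method with differences and Gaussian elimination are $O(n^{3/2}L)$ and $O(n^{7/2}L)$. For explicitly given linear problems, the saving of $\sqrt n$ in arithmetic is the classical gain from partial updating [11, 12]. Here it is obtained for nonlinear maps known only through their values.

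Cutting plane methods also need only $O(nL)$ values, for any bounded monotone $f$ and a weaker gap than (1.1) [14, 20]. The implementations known to us with about $n^2$ operations per step are randomized and use elaborate data structures [8]. Our method is deterministic and uses only matrix-vector operations.

Our results assume exact arithmetic and known self-concordance parameters, and the constants are not optimized. Unlike [22], we require monotonicity and make no claim of superlinear convergence.

Section 2 describes the method and Section 3 proves the general bound. Section 4 treats polytopes and complementarity problems, and gives a lower bound.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm tr}$ for the sum of the singular values. A square matrix $B$ is called *positive definite* if $S_B=(B+B^T)/2\succ0$. For $S\succ0$ we put $\|v\|_S=(v^TSv)^{1/2}$. The constants in $O(\cdot)$ are absolute from now on.

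A $\nu$-self-concordant barrier for $X$, where $\nu\ge1$, is a convex $C^3$ function $\Phi$ on $\operatorname{int}X$ that tends to infinity at the boundary and satisfies, with $N=\nabla^2\Phi(x)\succ0$,

$$|\Phi'''(x)[h,u,v]|\le2\|h\|_N\|u\|_N\|v\|_N,\qquad \|\nabla\Phi(x)\|_{N^{-1}}\le\sqrt\nu .$$

We use two standard properties [16, Chapter 4]:

$$\|h\|_N<1\ \Rightarrow\ x+h\in\operatorname{int}X,\qquad \nabla\Phi(x)^T(z-x)\le\nu\quad\forall z\in X. \tag{2.1}$$

For $\mu>0$ let $F_\mu=f+\mu\nabla\Phi$ and $J_\mu=F_\mu'$. With $S$ the symmetric part of $J_\mu(x)$, define

$$|h|_{x,\mu}=\mu^{-1/2}\|h\|_S,\qquad |w|^*_{x,\mu}=\mu^{-1/2}\|w\|_{S^{-1}},\qquad Z=S^{-1/2}\,J_\mu'(x)[h]\,S^{-1/2}.$$

**Assumption A.** (1) $X$ has diameter at most 1, and $\Phi$ is a $\nu$-self-concordant barrier for $X$.

(2) $f$ is monotone and $C^2$ on $\operatorname{int}X$. There are constants $\omega\ge2$ and $\gamma$ such that for all $x\in\operatorname{int}X$, $\mu>0$ and $h\in R^n$,

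$$\|Z\|\le\omega|h|_{x,\mu},\qquad \|Z\|_{\rm tr}\le\gamma|h|_{x,\mu}. \tag{2.2}$$

(3) The ball of radius $2\rho$ about the starting point $x^0$ lies in $X$. On the concentric ball of radius $\rho$ we have $\|f\|\le\Lambda$, where $\Lambda\ge1$.

The bound on the diameter is a scaling, and (3) only names two constants, which the algorithm does not use. The first inequality in (2.2) says that $F_\mu/\mu$ is self-concordant. It implies the second with $\gamma=n\omega$. By (2.1) we have $N\succeq I$, so $S\succeq\mu N\succeq\mu I$ and

$$|h|_{x,\mu}\ge\|h\|_N\ge\|h\|,\qquad |w|^*_{x,\mu}\le\|w\|/\mu,\qquad |\nabla\Phi(x)|^*_{x,\mu}\le\sqrt\nu/\mu. \tag{2.3}$$

To verify (2.2), polarization is useful. Suppose some norm $\|\cdot\|_\circ$ satisfies $\|f''(x)[h,h]\|_\circ\le\beta\,h^Tf'(x)h$ for all $h$. Applying this to $th\pm v/t$ and optimizing over $t$ gives

$$\|f''(x)[h,v]\|_\circ\le\beta\,(h^Tf'(x)h)^{1/2}(v^Tf'(x)v)^{1/2}\le\beta\|h\|_S\|v\|_S. \tag{2.4}$$

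If this holds at every $x$ for the norm $\|\cdot\|_{N^{-1}}$, then (2.2) holds with $\omega=\beta+2$. In particular, for affine monotone $f$ we may take $\omega=2$ with any self-concordant barrier.

Given a positive definite $B$ and vectors with $s^Ty>0$, we use the following member of Broyden's rank-one class:

$$B_+=B+\frac{(y-Bs)c^T}{c^Ts},\qquad c=y+B^Ts. \tag{2.5}$$

We claim no priority for the formula, and we prove every property that we need. The error of $B$ on the pair $(s,y)$ is measured by

$$\eta_B=\frac{\|y-Bs\|_{S_B^{-1}}}{2\sqrt{s^Ty}},\qquad \chi_B=\frac{\|y+B^Ts\|_{S_B^{-1}}}{2\sqrt{s^Ty}}.$$

**Lemma 2.1.** *We have $\chi_B^2=1+\eta_B^2$. The matrix $B_+$ is positive definite and $B_+s=y$. If $H=B^{-1}$, the inverse of $B_+$ is*

$$H_+=H+\frac{(s-Hy)(s+H^Ty)^T}{(s+H^Ty)^Ty}. \tag{2.6}$$

*Moreover, with $S=S_B$ and $S_+=S_{B_+}$,*

(1) $\sqrt{s^Ty}\le2\chi_B\|s\|_S$;

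(2) $\|y-Bs\|_{S_+^{-1}}\le2\eta_B\|s\|_S$;

(3) $\det S_+/\det S=(2\chi_B\,s^Ty/c^Ts)^2$;

(4) $S_+\preceq B_+S_+^{-1}B_+^T\preceq BS^{-1}B^T+yy^T/s^Ty$.

*Proof.* All assertions are invariant under $(B,s,y)\mapsto(T^TBT,T^{-1}s,T^Ty)$, so we may assume $S=I$. Put $u=y-Bs$. Then $c=u+2s$, and hence

$$\|c\|^2=\|u\|^2+4s^Ty,\qquad c^Ts=s^Ty+\|s\|^2>s^Ty.$$

These relations give $\chi_B^2=1+\eta_B^2$ and (1).

Let the columns of $V$ be an orthonormal basis of $c^\perp$. Then $B_+V=BV$, $B_+s=y$, and $V^T(B_++B_+^T)s=V^Tc=0$. So $P=[V,\ s/\sqrt{s^Ty}]$ satisfies $P^TS_+P=I$. Therefore $S_+\succ0$ and

$$S_+^{-1}=VV^T+ss^T/s^Ty. \tag{2.7}$$

Formula (2.6) holds because $H_+y=s$ and $H_+BV=V$. Since $|\det P|=c^Ts/(\|c\|\sqrt{s^Ty})$, we get (3).

The second inequality in (4) follows from (2.7). For the first, write $B_+=S_++W$ with $W$ skew-symmetric. Then $B_+S_+^{-1}B_+^T=S_++WS_+^{-1}W^T$.

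Finally,

$$\|V^Tu\|^2=\frac{\|u\|^2\|c\|^2-(u^Tc)^2}{\|c\|^2}=\frac{4(\|u\|^2\|s\|^2-(u^Ts)^2)}{\|c\|^2}\le\frac{\|u\|^2\|s\|^2-(u^Ts)^2}{s^Ty}.$$

Together with (2.7), this proves (2). □

The method solves a fixed list of equations $G_i(x)=0$ approximately. Given $\varepsilon\in(0,1]$, put

$$r=\frac1{250\,\omega},\qquad \delta=\frac r{30},\qquad q=1+\frac\delta{\sqrt\nu},\qquad w^0=F_1(x^0).$$

Let $i_0$ be the least nonnegative integer with $\|w^0\|\le\delta q^{i_0}$, and define

$$\begin{aligned}\mu_i&=q^i,&G_i&=F_{\mu_i}-w^0&&(0\le i\le i_0),\\ \mu_i&=q^{2i_0-i},&G_i&=F_{\mu_i}&&(i>i_0).\end{aligned}$$

Let $K$ be the least $i>i_0$ with $(\nu+1)\mu_i\le\varepsilon$. Note that $G_0(x^0)=0$. The first part of the list leads from $x^0$ to the central path, and the second part follows that path.

**Algorithm 1**

Set $x:=\bar x:=x^0$, $H:=I$, $i:=1$ and $j:=0$.

**Step 1.** If $\|G_i(x)\|>\delta\mu_i$, go to Step 2. Otherwise, stop if $i=K$; if $i<K$, set $\bar x:=x$, $i:=i+1$, $j:=0$ and repeat Step 1.

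**Step 2.** Let $d=-HG_i(x)$. Find the least integer $b\ge0$ such that $\lambda=2^{-b}$ satisfies

$$x+\lambda d\in\operatorname{int}X,\qquad \lambda d^T\big(G_i(x+\lambda d)-G_i(x)\big)\le r^2\mu_i. \tag{2.8}$$

**Step 3.** Put $s=\lambda d$ and $y=G_i(x+s)-G_i(x)$. Update $H$ by (2.6).

**Step 4.** If $\lambda=1$ and $s^Ty\le4^{-j}r^2\mu_i$, *accept*: set $x:=x+s$ and $j:=j+1$. Otherwise *reject*: set $x:=\bar x$ and $j:=0$. Go to Step 1.

Each $G_i$ is strictly monotone, so $s^Ty>0$ and $H$ stays positive definite. The return to $\bar x$ is a watchdog rule in the sense of [4]. A rejection discards the point but keeps the updated matrix.

An *iteration* is one pass through Steps 2–4. Each *trial point* $x+\lambda d$ costs a membership test, at most one value of $f$ and of $\nabla\Phi$, and $O(n)$ operations. The rest of an iteration costs $O(n^2)$ operations. The values at $x$ and $\bar x$ are stored.

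## 3. Global Convergence

Throughout this section Assumption A holds, and

$$L=\ln\frac{\nu\omega\Lambda}{\rho\varepsilon}.$$

Since $\rho\le1/4$ and $\omega\ge2$, we have $L>2$.

**Theorem 3.1.** *Let Assumption A hold. Then Algorithm 1 stops at an $\varepsilon$-solution of $\mathrm{VI}(X,f)$. The numbers of iterations, of trial points and of passes through Step 1 are all*

$$O\big((n+\gamma\sqrt\nu)\,L+\omega\sqrt\nu\,L^2\big). \tag{3.1}$$

*In particular, they are $O(\omega\sqrt\nu\,L\,(n+L))$.*

As in [22, Lemma 3.5], we control only a sum of secant errors, and the matrices need not be close to the Jacobian. To make this control quantitative, define for positive definite $B$ and $J$

$$D(B,J)=\ln\det\frac{B+J^T}2-\frac12\ln\det S_B-\frac12\ln\det S_J.$$

For symmetric matrices, this is the logarithm of the excentricity used in [6, 21]. Related potentials appear in [3, 19].

**Lemma 3.1.** (1) $D(B,J)\ge0$.

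(2) *Along a $C^1$ curve of positive definite matrices $J=J(t)$, and for every positive definite $B$,*

$$\Big|\frac d{dt}D(B,J)\Big|\le\frac12\big\|S_J^{-1/2}\dot JS_J^{-1/2}\big\|_{\rm tr}.$$

(3) *The update* (2.5) *satisfies* $D(B_+,J)\le D(B,J)-\ln\chi_B+\eta_J+\frac12\eta_J^2$.

*Proof.* Adding a skew-symmetric matrix to a symmetric positive definite one does not decrease the determinant. So (1) follows from the concavity of $\ln\det$.

Put $Q=B+J^T$ and $\hat Q=S_J^{-1/2}QS_J^{-1/2}$. Then $z^T\hat Qz\ge\|z\|^2$. For $v=\hat Qz$ this gives $\|z-v/2\|^2\le\|v\|^2/4$. Hence $C=\hat Q^{-1}-\frac12I$ has norm at most $\frac12$. The derivative in (2) equals $\operatorname{tr}(CS_J^{-1/2}\dot J^TS_J^{-1/2})$, which proves (2).

For (3), put $u_J=y-Js$ and $c_J=y+J^Ts$. Since $y-Bs=c_J-Qs$,

$$\frac{\det(B_++J^T)}{\det Q}=1+\frac{c^TQ^{-1}(y-Bs)}{c^Ts}=\frac{c^TQ^{-1}c_J}{c^Ts}.$$

Now $c=Q^Ts+u_J$ and $s=\frac12S_J^{-1}(c_J-u_J)$. Therefore

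$$c^TQ^{-1}c_J=\tfrac12c_J^TS_J^{-1}c_J+u_J^TS_J^{-1/2}CS_J^{-1/2}c_J\le2s^Ty\,\chi_J(\chi_J+\eta_J).$$

By Lemma 2.1 (3),

$$D(B_+,J)-D(B,J)\le\ln\chi_J+\ln(\chi_J+\eta_J)-\ln\chi_B.$$

Finally, $\ln\chi_J\le\eta_J^2/2$ and $\ln(\chi_J+\eta_J)=\operatorname{arsinh}\eta_J\le\eta_J$. □

A *stage* is the part of the computation with a fixed index $i$. The point $\bar x$ is fixed during a stage. Within a stage we write $\mu=\mu_i$, $G=G_i$, $\bar J=J_\mu(\bar x)$, $|\cdot|=|\cdot|_{\bar x,\mu}$, $|\cdot|^*=|\cdot|^*_{\bar x,\mu}$ and

$$U=\{x:|x-\bar x|\le4r\}.$$

We have $w^Th\le\mu|w|^*|h|$. Also $U\subset\operatorname{int}X$, by (2.1) and (2.3).

**Lemma 3.2.** *The following hold in every stage.*

(1) $|G(\bar x)|^*\le3.01\,\delta$.

(2) *If $x,x+h\in\operatorname{int}X$ and $t=|h|_{x,\mu}$, then $h^T(G(x+h)-G(x))\ge\mu t^2/(1+\omega t/2)$.*

(3) *If $x\in U$, then $0.992|v|\le|v|_{x,\mu}\le|v|/0.992$ for all $v$. If also $x+s\in U$ and $y=G(x+s)-G(x)$, then*

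$$|y-\bar Js|^*\le0.017|s|,\qquad 0.983\,\mu|s|^2\le s^Ty\le1.017\,\mu|s|^2. \tag{3.2}$$

*Proof.* We have $\|G_{i-1}(\bar x)\|\le\delta\mu_{i-1}$. The difference $G_i-G_{i-1}$ equals $(\mu_i-\mu_{i-1})\nabla\Phi$, plus $w^0$ when $i=i_0+1$. In that case $\|w^0\|\le\delta\mu_{i-1}$. By (2.3),

$$|G(\bar x)|^*\le2q\delta+(q-1)\sqrt\nu\le3.01\,\delta.$$

The rest is the usual self-concordance argument. Write $|v|_\tau=|v|_{x+\tau h,\mu}$. By (2.2),

$$\Big|\frac d{d\tau}\ln|v|_\tau\Big|\le\frac\omega2|h|_\tau. \tag{3.3}$$

Taking $v=h$ shows that $1/|h|_\tau$ is Lipschitz in $\tau$ with constant $\omega/2$. Hence $|h|_\tau\ge t/(1+\omega\tau t/2)$, and integrating $|h|_\tau^2$ gives (2).

Now take $x=\bar x$ and $t\le4r$, so that $\omega t\le0.016$. Then $|h|_\tau\le t/(1-\omega\tau t/2)$, and integrating (3.3) gives the comparison of norms. Using (2.2) again,

$$\big|u^T(J_\mu(\bar x+h)-\bar J)v\big|\le\mu\omega\int_0^1|h|_\tau|u|_\tau|v|_\tau\,d\tau\le\frac{0.016}{0.992^3}\,\mu|u||v|\le0.017\,\mu|u||v|.$$

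Integration along a segment in $U$ gives (3.2). □

**Lemma 3.3.** *Whenever Step 1 is entered, $|x-\bar x|\le2.02r$. In Step 2, every $\lambda>0$ with $\lambda|d|\le0.99r$ satisfies* (2.8). *In Step 3, $x+s\in U$.*

*Proof.* We use induction within a stage. The vector $x-\bar x$ is a sum of accepted steps $s_0,\dots,s_{j-1}$ with endpoints in $U$. By Step 4 and (3.2), $|s_l|\le1.01\cdot2^{-l}r$. This gives the first assertion. The second follows from (3.2), because $x+\lambda d\in U$ and $1.017\cdot0.99^2<1$.

For the third, let $t=|s|_{x,\mu}$. By (2.8) and Lemma 3.2 (2), $t^2\le r^2(1+\omega t/2)$. Thus $t\le r+\omega r^2/2=1.002r$. It follows that $|s|\le1.02r$ and $x+s\in U$. □

So the line search is finite, and (3.2) applies to every pair used in an update. Number all iterations by $k=0,1,\dots$. Let $B_k$ be the inverse of $H$ at the start of iteration $k$, and let $\eta_k,\chi_k$ be its error measures on the pair of that iteration.

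The next lemma shows that no assumption on conditioning along the path is needed.

**Lemma 3.4.** *We have $K\ln q=O(L)$ and $K=O(\omega\sqrt\nu L)$. In every stage, $\mu$, $1/\mu$ and $\|\bar J\|$ are at most $e^{O(L)}$. Moreover, $\|S_{B_k}\|\le(k+1)e^{O(L)}$.*

*Proof.* Let $\Omega$ be the ball of radius $\rho$ about $x^0$. By (2.1), $\|\nabla\Phi\|\le\nu/\rho$ on $\Omega$, so $\|w^0\|\le\Lambda+\nu/\rho$. By construction,

$$\varepsilon/(4\nu)\le\mu_i\le\max\{1,q\|w^0\|/\delta\}.$$

Since $\ln q\ge\delta/(2\sqrt\nu)$, the assertions on $K$ and $\mu$ follow. There is also a $\Theta$ with $1\le\Theta\le e^{O(L)}$ such that $\|G\|\le\Theta\mu$ on $\Omega$ in every stage.

Let $z\in\Omega$ and $a=|z-\bar x|$. Lemma 3.2 gives

$$\frac{a^2}{1+\omega a/2}\le\frac{(z-\bar x)^T(G(z)-G(\bar x))}\mu\le\Theta+ra.$$

If $\omega a\ge2$, the left side is at least $a/\omega$. So $a\le2\omega\Theta$ in all cases. Taking $z=x^0\pm\rho u$ with $\|u\|=1$, we obtain $|u|\le2\omega\Theta/\rho$.

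Next let $|h|=r$. By Lemma 3.2, $G(\bar x+h)=\bar Jh+w$ with $|w|^*\le2r$. Monotonicity gives

$$G(\bar x+h)^T(z-\bar x-h)\le G(z)^T(z-\bar x-h)\le\Theta\mu.$$

Hence $(\bar Jh)^T(z-\bar x)\le\mu(\Theta+r^2+2r(a+r))\le2\Theta\mu$. Applying this to $\pm h$ and $z=x^0\pm\rho u$ yields $\|\bar Jh\|\le2\Theta\mu/\rho$. Therefore

$$\|\bar J\|\le\frac{4\omega\Theta^2\mu}{\rho^2r}\le e^{O(L)}.$$

Finally, (3.2) and (2.3) give $\|y\|\le1.017\|\bar J\|\|s\|$ and $s^Ty\ge0.983\mu\|s\|^2$. So $\|y\|^2/s^Ty\le e^{O(L)}$ in every iteration. The last assertion follows by summing the inequalities in Lemma 2.1 (4). □

**Lemma 3.5.** *If the algorithm performs at least $T$ iterations, then*

$$\sum_{k<T}\ln\chi_k\le0.01\,T+O\big((n+\gamma\sqrt\nu)L\big).$$

*Proof.* We follow $D(B,\bar J)$, where $\bar J$ belongs to the current stage. At the start $B=I$ and $S_{\bar J}\succeq\mu_1I$. By Lemma 3.4,

$$D(I,\bar J)\le n\ln\frac{1+\|\bar J\|}{2\sqrt{\mu_1}}=O(nL).$$

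In every iteration, (3.2) gives $\eta_{\bar J}\le0.009$. By Lemma 3.1 (3), iteration $k$ increases $D$ by at most $0.01-\ln\chi_k$.

At a change of stage, we first move $\bar x$ to its new position along a segment, with $\mu$ fixed. By Lemmas 3.2 and 3.3, the length of this segment in the local norms is at most $2.04r$. By (2.2) and Lemma 3.1 (2), $D$ increases by at most $2\gamma r$.

We then change $\mu$. Since $\partial J_\mu/\partial\mu=\nabla^2\Phi$ and $0\preceq\mu\nabla^2\Phi\preceq S_{J_\mu}$, this increases $D$ by at most $\frac n2\ln q$.

All changes of stage together thus contribute at most $K(2\gamma r+\frac n2\ln q)=O((n+\gamma\sqrt\nu)L)$. As $D\ge0$, the lemma follows. □

It remains to show that the quantities $\ln\chi_k$ pay for the work, including the work that is discarded. Give an iteration the *cost* $\max\{b,1\}$, where $b$ comes from Step 2. Its number of trial points is at most twice its cost. A *run* is a sequence of consecutive iterations of one stage that starts with $j=0$ and in which all iterations except possibly the last are accepted.

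**Lemma 3.6.** *Consider a run among the first $T$ iterations, and let $\Sigma$ be the sum of $\ln\chi_k$ over the run. If the run ends with a rejection, its cost is at most $48\Sigma$. Otherwise its cost is at most $48\Sigma+\ln T+O(L)$.*

*Proof.* Renumber the iterations of the run by $l=0,\dots,j$, with points $x_l$ and directions $d_l$. Put

$$p_l=\mu^{-1/2}\|d_l\|_{S_{B_l}},\qquad R_l=\mu^{-1/2}\|G(x_l)\|_{S_{B_l}^{-1}}.$$

Since $\mu p_l^2=-d_l^TG(x_l)$, we have $p_l\le R_l$. Combining (3.2) with Lemma 2.1 (1) and dividing by $\lambda$ gives

$$|d_l|\le2.02\,\chi_lp_l. \tag{3.4}$$

As $x_0=\bar x$, Lemma 3.2 (1) gives $p_0^2\le3.01\,\delta|d_0|$. By (3.4), $p_0\le6.1\,\delta\chi_0$.

For $l<j$ the step is a unit step, so $G(x_{l+1})=y_l-B_ls_l$. Lemma 2.1 (2) then gives $R_{l+1}\le2\eta_lp_l$. Since $8\eta_l\le1+16\eta_l^2\le\chi_l^{32}$, we obtain

$$p_j\le6.1\,\delta\,4^{-j}\chi_0\prod_{l<j}\chi_l^{32}. \tag{3.5}$$

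For $j\ge1$, the same bound holds for $R_j$.

Suppose that iteration $j$ is rejected, and let $b'=\max\{b,1\}$ be its cost. If $b\ge1$, then $\lambda=2^{1-b}$ violates (2.8), so $|d_j|>0.99r\,2^{b-1}$ by Lemma 3.3. If $b=0$, then $s^Ty>4^{-j}r^2\mu$, so $|d_j|>0.99r\,2^{-j}$ by (3.2). In both cases

$$|d_j|>0.99\,r\,2^{\,b'-1-j}.$$

Compare this with (3.4) and (3.5). Since $r=30\delta$ and $0.99\cdot30>2\cdot2.02\cdot6.1$, we get

$$2^{\,j+b'}\le\prod_{l\le j}\chi_l^{33}.$$

The cost of the run is $j+b'$, and $33/\ln2<48$. This proves the first assertion.

Suppose now that all iterations are accepted, so that the cost is $j+1$. We may assume $j\ge1$. Because iteration $j$ was performed, $\|G(x_j)\|>\delta\mu$. Thus $R_j>\delta(\mu/\|S_{B_j}\|)^{1/2}$. By (3.5) for $R_j$ and Lemma 3.4,

$$4^j\le\sqrt T\,e^{O(L)}\prod_{l\le j}\chi_l^{33}.$$

Taking logarithms completes the proof. □

*Proof of Theorem 3.1.* Suppose that at least $T\ge1$ iterations are performed, and let $M\ge T$ be the total cost of the first $T$. Cut these iterations into runs after each rejection and at each change of stage. At most one run in each stage does not end with a rejection. Lemmas 3.5 and 3.6 give

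$$M\le0.48\,M+O\big((n+\gamma\sqrt\nu)L\big)+K\big(\ln M+O(L)\big).$$

We have $K\ln M\le M/4+K\ln(4K)$, and $\ln(4K)=O(L)$ by Lemma 3.4. Hence $M$ is bounded by (3.1), independently of $T$. The algorithm therefore stops, and the stated counts follow.

At the final point, $\|F_{\mu_K}(x)\|\le\delta\mu_K$. By (2.1), for every $z\in X$,

$$(x-z)^Tf(x)=(x-z)^TF_{\mu_K}(x)+\mu_K\nabla\Phi(x)^T(z-x)\le(\delta+\nu)\mu_K\le\varepsilon.\qquad\square$$

The method also supplies multipliers for the KKT system studied in [22]. Suppose $X=\{x:g(x)\le0\}$ is given by $m$ convex quadratic or affine functions with $g(x^0)<0$. Then $\Phi=-\sum_l\ln(-g_l)$ is a barrier with $\nu=m$. At the final point, the positive numbers $u_l=-\mu_K/g_l(x)$ satisfy $\|f(x)+\nabla g(x)u\|\le\varepsilon$ and $0<-u^Tg(x)\le\varepsilon$.

## 4. Complexity on Polytopes

In this section $X=\{x:a_l^Tx\le\alpha_l,\ l=1,\dots,m\}$ with all $a_l\ne0$, and $\Phi=-\sum_l\ln(\alpha_l-a_l^Tx)$. Thus $\nu=m>n$. We need one further assumption.

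**Assumption B.** The map $f$ is monotone and $C^2$ on $\operatorname{int}X$. Either $f$ is affine, and we put $\beta=0$, or the inequalities $x\ge0$ are among the constraints and

$$\big\|\operatorname{diag}(x)\,f''(x)[h,h]\big\|_1\le\beta\,h^Tf'(x)h\qquad\forall x\in\operatorname{int}X,\ h\in R^n. \tag{4.1}$$

Condition (4.1) is the infinitesimal form of the scaled Lipschitz condition in the $\ell_1$ norm [1, 18]. It is preserved under sums. It holds for affine monotone maps, and for maps $a\,\varphi(a^Tx)$ with $a\ge0$ and $t|\varphi''(t)|\le\beta\varphi'(t)$. These include gradients of entropy terms and the power-law link costs of traffic equilibrium.

The key point is that (4.1) bounds the change of the Jacobian in the Frobenius norm, with no loss in the dimension. For barriers, this property is called strong self-concordance, and it is known for the logarithmic barrier [13].

**Lemma 4.1.** *Under Assumption B, $\|Z\|_F\le(\beta+2)|h|_{x,\mu}$ for all $x\in\operatorname{int}X$, $\mu>0$ and $h$.*

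*Proof.* Let $A$ have the rows $a_l^T/(\alpha_l-a_l^Tx)$. Then $\nabla^2\Phi=A^TA$, and $E=\sqrt\mu\,AS^{-1/2}$ has norm at most 1. The barrier contributes $2E^T\operatorname{diag}(Ah)E$ to $Z$. The Frobenius norm of this term is at most $2\|Ah\|\le2|h|_{x,\mu}$. This settles the affine case.

In the other case, $f$ contributes $E_0^TY$, where

$$E_0=\sqrt\mu\,\operatorname{diag}(x)^{-1}S^{-1/2},\qquad Y=\mu^{-1/2}\operatorname{diag}(x)\,f''(x)[h]\,S^{-1/2}.$$

Up to sign, the rows of $E_0$ are among those of $E$, so $\|E_0\|\le1$. By (2.4), $\|Yv\|_1\le\beta|h|_{x,\mu}\|v\|$ for all $v$. By duality, $\|Y^T\xi\|\le\beta|h|_{x,\mu}$ for every $\xi\in\{-1,1\}^n$. The mean of $\|Y^T\xi\|^2$ over all such $\xi$ equals $\|Y\|_F^2$. Hence $\|E_0^TY\|_F\le\beta|h|_{x,\mu}$. □

**Theorem 4.1.** *Let Assumption B and parts* (1) *and* (3) *of Assumption A hold. Then Algorithm 1 with $\omega=\beta+2$ finds an $\varepsilon$-solution with*

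$$O\big((1+\beta)(\sqrt{mn}\,L+\sqrt m\,L^2)\big)$$

*values of $f$. The number of further arithmetic operations is at most $O(mn)$ times this bound.*

*Proof.* We have $\|Z\|\le\|Z\|_F$ and $\|Z\|_{\rm tr}\le\sqrt n\|Z\|_F$. By Lemma 4.1, (2.2) holds with $\gamma=\sqrt n\,\omega$. Apply Theorem 3.1, noting that a membership test and a value of $\nabla\Phi$ cost $O(mn)$ operations. □

We next apply this to the nonlinear complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{4.2}$$

Let $e=(1,\dots,1)^T$. If a bound on some solution $x^*$ is known, we may scale the variables so that $e^Tx^*\le1/4$. This does not change $\beta$.

**Corollary 4.1.** *Let $f$ be monotone on $R^n_+$, and let it be $C^2$ and satisfy* (4.1) *for $x>0$. Suppose that* (4.2) *has a solution $x^*$ with $e^Tx^*\le1/4$. Let $\Lambda\ge1$ bound $\|f\|$ on the ball of radius $1/(8n)$ about $x^0=e/(4n)$, and put $L'=\ln(2n(\beta+2)\Lambda/\varepsilon)$. Then Algorithm 1, applied on $X=\{x\ge0:e^Tx\le1/2\}$, finds a point with*

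$$x>0,\qquad f(x)\ge-4\varepsilon e,\qquad x^Tf(x)\le\varepsilon.$$

*It uses $O((1+\beta)(nL'+\sqrt n\,L'^2))$ values of $f$, and the number of further operations is at most $O(n^2)$ times this bound.*

*Proof.* Theorem 4.1 applies with $m=n+1$, $\rho=1/(8n)$ and $L=O(L')$. Taking $z=0$ in (1.1) gives $x^Tf(x)\le\varepsilon$. By monotonicity, $(x-x^*)^Tf(x)\ge(x-x^*)^Tf(x^*)\ge0$. Taking $z=x^*+e_l/4$ in (1.1), where $e_l$ is the $l$th unit vector, therefore gives $f_l(x)\ge-4\varepsilon$. □

Finally, the factor $n$ cannot be avoided. The following is the standard resisting oracle argument of [15], adapted to our setting.

**Proposition 4.1.** *Let $X=\{x:\|x\|_\infty\le1/(2\sqrt n)\}$. Consider a deterministic method that uses $k<n/2-1$ values of $f$. There is an affine monotone $f$, with $\|f\|\le2$ on $X$, for which its output is not an $\varepsilon$-solution for any $\varepsilon<1/(16n^3)$.*

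*Proof.* Put $\theta=1-1/n$ and $\tau=1/(2n)$. For orthonormal vectors $v_0,\dots,v_{k+1}$ let

$$f(x)=x-\theta\sum_{l=0}^kv_{l+1}v_l^Tx-\tau v_0.$$

Let $x_1,\dots,x_k$ be the queries and $x_{k+1}$ the output. Fix $v_0$. Once $x_l$ is known, choose $v_l$ orthogonal to $x_1,\dots,x_l$ and to $v_0,\dots,v_{l-1}$. This is possible because $2(k+1)<n$. The construction is consistent, since $f(x_l)$ depends only on $v_0,\dots,v_l$.

The map $f$ is strongly monotone with modulus $1/n$, and it vanishes at $x^*=\tau\sum_{l=0}^{k+1}\theta^lv_l\in X$. As $x_{k+1}$ is orthogonal to $v_{k+1}$, we have $\|x_{k+1}-x^*\|\ge\tau\theta^{k+1}\ge\tau/2$. Hence

$$(x_{k+1}-x^*)^Tf(x_{k+1})\ge\frac{\tau^2}{4n}=\frac1{16n^3}.\qquad\square$$

For these problems, with $x^0=0$ and $\varepsilon=1/(20n^3)$, Theorem 4.1 gives $O(n\log n)$ function values. In this range Algorithm 1 is therefore optimal among deterministic methods, up to a factor $O(\log n)$.
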